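\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Meas}{\mathcal M(\R^d)}
\newcommand{\Gen}{\mathcal G(\R^d)}
\newcommand{\Do}{D^\circ}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Reconstruction of the Atomic Part from Halfspace Depth]{Reconstruction of the Atomic Part of a Measure from Halfspace Depth}
\author{Claude}
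\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The halfspace depth assigns to each point of $\R^d$ the infimal mass that a finite Borel measure $\mu$ gives to a closed halfspace through that point. Laketa and Nagy derived from the depth necessary conditions on the support and the atoms of $\mu$. We show how to recover the atoms and their masses exactly when $\mu$ is in general position. The atoms may be infinitely many, with any weights, and they may be mixed with any unknown measure that vanishes on hyperplanes. Our procedure misses at most $d$ isolated central atoms. Among measures in general position these too are determined by the depth if $d\le 4$, or if their masses are distinct. In each dimension $d\geq 2$, an example shows that a single atom violating general position can be undetectable. For arbitrary measures we prove a sharp bound on the mass of an open convex set in terms of the oscillation of the depth, and upper and lower bounds on the mass of a point.
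\end{abstract}

\maketitle

\section{The Problem of Reconstructing Atoms from Depth}

Consider a finite Borel measure $\mu$ on $\R^d$. For $x\in\R^d$ and a unit vector $u\in\Sph^{d-1}$, put $H_{x,u}=\{y\in\R^d\colon \ip{y-x}{u}\ge 0\}$. Tukey's \emph{halfspace depth} \cite{Tukey} is the function
\begin{equation}\label{eq:depth}
D(x;\mu)=\inf_{u\in\Sph^{d-1}}\mu(H_{x,u}),\qquad x\in\R^d.
\end{equation}
Its upper level sets $D_\alpha=\{x\colon D(x;\mu)\ge\alpha\}$, the \emph{central regions}, serve as quantiles of multivariate distributions. One would therefore like to know how much of $\mu$ can be read from them.

Not all of it can, since Nagy \cite{Nagy} found different distributions with the same depth. Positive results are available for measures with smooth depth contours or with Dupin floating bodies \cite{KongZuo,NSW}, and for measures consisting of finitely many atoms \cite{SR,Koshevoy,LNatomic,LPN}. A characterization of discrete distributions is also stated in \cite{CN}, although the later account \cite{LNpartial} lists only the finitely atomic case as settled. These results on atomic measures allow no non-atomic component.

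The closest work to ours is that of Laketa and Nagy \cite{LNpartial}, which treats arbitrary measures. Their main result \cite[Theorem~3]{LNpartial} has three parts:
\begin{enumerate}[label=(LN\arabic*)]
\item\label{LN1} for an affine subspace $A$ of positive dimension, $\mu|_A$ is supported in the closure of the union of the boundaries, taken in $A$, of the sets $D_\alpha\cap A$;
\item\label{LN2} an atom $x$ of depth $\alpha$ is an extreme point of $D_\beta$ if $\alpha-\mu(\{x\})<\beta\le\alpha$;
\item\label{LN3} if $x$ lies strictly between $y$ and a point deeper than $x$, then $D(y;\mu)\le D(x;\mu)-\mu(\{x\})$.
\end{enumerate}
These conditions exclude points from being atoms, but they never certify that a point is one. With an additional argument, the atom is recovered in \cite{LNpartial} for one mixed measure, a uniform distribution on a disk plus a point mass.

We solve the reconstruction problem for the atoms of measures \emph{in general position}, apart from one degenerate situation in dimensions $d\ge5$. These are the measures whose non-atomic part vanishes on hyperplanes, and in which any $d+1$ or fewer atoms are affinely independent. We assume nothing about smoothness, moments, the number of atoms, or the decay of their masses.

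Section~\ref{sec:prelim} prepares the tools. Section~\ref{sec:main} contains two theorems. The first strengthens \ref{LN1}--\ref{LN3} for all measures, and the second is the reconstruction theorem. In Section~\ref{sec:examples} we show that general position cannot be relaxed even by one atom. The results of Sections~\ref{sec:prelim} and~\ref{sec:main} are proved in the Appendix.

\section{Preliminaries: Open Halfspaces and General Position}\label{sec:prelim}

\subsubsection*{Notations.}
The finite Borel measures on $\R^d$ form the set $\Meas$. The \emph{atomic part} of $\mu\in\Meas$ is $\sum_x\mu(\{x\})\delta_x$, and the remainder is its \emph{non-atomic part}. We abbreviate $D(x;\mu)$ to $D(x)$. The interior of $H_{x,u}$ is $G_{x,u}$, and its boundary hyperplane is $P_{x,u}$. The symbols $\intr$, $\relint$, $\cl$, $\bd$, $\aff$, $\conv$ and $\ext$ stand for the interior, relative interior, closure, boundary, affine hull, convex hull and set of extreme points. The \emph{normal cone} of a convex set $C$ at $x\in\cl(C)$ is $\{u\in\R^d\colon\ip{y-x}{u}\le0\text{ for all }y\in C\}$. We call $x\in C$ a \emph{vertex} of $C$ if this cone has interior points. Every vertex is an extreme point, but not conversely. Along with $D_\beta$ we use the convex sets
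\[
U_\beta=\{x\colon D(x)>\beta\},\qquad V_\beta=\intr(U_\beta).
\]

\subsection{Jumps and the plateau}

By Fatou's lemma, $(x,u)\mapsto\mu(G_{x,u})$ is lower semicontinuous and $u\mapsto\mu(H_{x,u})$ is upper semicontinuous. The second fact allows us to restrict the infimum in \eqref{eq:depth} to any dense set of directions. The first shows that
\[
\Do(x)=\min_{u\in\Sph^{d-1}}\mu(G_{x,u})
\]
is well defined and lower semicontinuous. For every open halfspace $G$,
\begin{equation}\label{eq:basic}
D(y)\le\mu(G)\ \text{ if }y\in G,\qquad \Do(y)\le\mu(G)\ \text{ if }y\in\cl(G).
\end{equation}
The function $\Do$ can be computed from $D$. This is essentially contained in \cite[Theorem~9]{LNray}.

\begin{lemma}\label{lem:open}
For any $\mu\in\Meas$ we have $\Do(x)=\liminf_{y\to x}D(y)$ and $V_\beta=\{x\colon\Do(x)>\beta\}$.
\end{lemma}

Consequently, the depth determines the following three objects:
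\[
J(x)=D(x)-\Do(x),\qquad \gamma=\sup_{x\in\R^d}\Do(x),\qquad \Pi=\intr\{x\colon\Do(x)=\gamma\}.
\]
We call $J(x)$ the \emph{jump} at $x$. Since $H_{x,u}\supseteq G_{x,u}\cup\{x\}$, it satisfies $J(x)\ge\mu(\{x\})$. We call $\Pi$ the \emph{plateau}. By Lemma~\ref{lem:open} it equals $\intr(D_\gamma)$, so it is open and convex. It may be empty.

\subsection{Halfspaces whose mass is known from the depth}

For $x\in\bd(V_\beta)$, let $E_\beta(x)$ be the set of unit vectors that span extreme rays of the normal cone of $V_\beta$ at $x$. For other $x$ put $E_\beta(x)=\emptyset$.

\begin{lemma}\label{lem:extreme}
Let $\mu\in\Meas$ and $x\in\bd(V_\beta)$. Then $E_\beta(x)\ne\emptyset$, and $\mu(G_{x,u})\le\beta$ for every $u\in E_\beta(x)$.
\end{lemma}

This is a close relative of the inverse ray basis theorem \cite[Lemma~4 and Theorem~6]{LNray}, which provides some touching halfspace with interior of mass at most $\beta$. For smooth contours the idea appears in \cite{KongZuo}. What matters for us is that the halfspace can be named without knowing $\mu$, also at a corner.

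\begin{lemma}\label{lem:select}
Let $\mu\in\Meas$ and $\Omega=\{x\notin\Pi\colon J(x)>0\}$. Using only the depth function, one can select for each $x\in\Omega$ an open halfspace $G_x$ with boundary $P_x$ such that
\[
x\in P_x,\qquad \mu(G_x)=\Do(x),\qquad P_x\cap\Pi=\emptyset.
\]
\end{lemma}

\subsection{Measures in general position}

Let $\Gen$ be the set of all $\mu\in\Meas$ in general position. Equivalently, $\mu\in\Gen$ if the restriction of $\mu$ to each hyperplane is concentrated on an affinely independent, possibly empty, set. The next lemma is proved by tilting a halfspace slightly, which is the idea behind the flag halfspaces of \cite{PLN}.

\begin{lemma}\label{lem:gp}
Let $\mu\in\Gen$, let $G$ be an open halfspace with boundary $P$, and let $t>0$. Then
\[
P\cap D_{\mu(G)+t}\subseteq\conv\{a\in P\colon\mu(\{a\})\ge t\}.
\]
Moreover, $\mu(\{a\})=J(a)$ for every atom $a$ of $\mu$.
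\end{lemma}

\section{Main Results}\label{sec:main}

We begin with what holds for every measure.

\begin{theorem}\label{thm:general}
Let $\mu\in\Meas$, $x\in\R^d$ and $\alpha=D(x)$.
\begin{enumerate}[label=(\roman*)]
\item\label{g1} Every relatively open convex set $K$ of dimension $k\ge1$ satisfies
\[
\mu(K)\le(k+1)\Bigl(\sup_K D-\inf_K D\Bigr).
\]
The constant $k+1$ is the best possible for each $k\in\{1,\dots,d\}$.
\item\label{g2} The point $x$ is a vertex of $D_\beta$ whenever $\alpha-\mu(\{x\})<\beta\le\alpha$.
\item\label{g3} Let $\beta\ge0$ and $E=\bigcup_{\beta'\le\beta}E_{\beta'}(x)$. If $E$ contains $n\geq1$ vectors, any $d$ or fewer of which are linearly independent, then
\[
\mu(\{x\})\ge\alpha-\beta-\frac{d-1}{n}\,\mu(\R^d).
\]
If $E$ cannot be covered by finitely many proper linear subspaces, then $\mu(\{x\})\ge\alpha-\beta$.
\end{enumerate}
\end{theorem}

Part~\ref{g1} is a quantitative form of \ref{LN1}. Indeed, it shows that $D$ is non-constant on each open ball of $A$ with positive mass, and such a ball must then meet the boundary in $A$ of some $D_\alpha\cap A$. Unlike \ref{LN1}, the inequality remains informative when the contours fill the whole space. For instance, if $D$ is H\"older continuous with exponent $s$, then balls of radius $r$ have mass $O(r^s)$, and $\mu$ vanishes on all sets of zero $s$-dimensional Hausdorff measure.

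Part~\ref{g2} improves \ref{LN2} from extreme points to vertices. It gives \ref{LN3} as well: if \ref{LN3} failed at an atom $x$, then $x$ would not be extreme in $D_\beta$ for $\beta=\min\{D(y),\alpha\}$, and at other points \ref{LN3} is just the convexity of $U_\alpha$. Part~\ref{g3} is a sufficient condition for an atom. It extends to all measures and dimensions the counting of lines used for the disk in \cite[Section~4]{LNpartial}.

We turn to exact reconstruction. For $\mu\in\Gen$, Lemma~\ref{lem:gp} gives the masses of the atoms once their locations are known. The difficulty is that the depth can also jump on simplices spanned by atoms, and the intersections of these simplices produce vertices of central regions that carry no mass. The following procedure discards such points. It is ordered primarily by the size of the jump, because an infinite set of atoms need not have an outermost member.

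\medskip\noindent
\emph{Reconstruction procedure.} Take $\Omega$ and $P_x$ from Lemma~\ref{lem:select}, and set $S_0=\emptyset$. For $n=0,1,\dots$ proceed as follows.
\begin{enumerate}[label=(R\arabic*)]
\item Put $\Omega_n=\{x\in\Omega\colon x\notin\conv(S_n\cap P_x)\}$. If this set is empty, stop.
\item\label{R2} Among the points of $\Omega_n$ with the largest jump, choose a point $x$ of the smallest depth. Put $\alpha=D(x)$.
\item\label{R3} Set $S_{n+1}=S_n\cup\ext\conv\bigl((S_n\cup D_\alpha)\cap P_x\bigr)$.
\end{enumerate}
The point chosen in \ref{R2} is not assumed to be an atom. It serves to find a hyperplane in which new atoms become visible.

\begin{theorem}\label{thm:main}
Let $\mu\in\Gen$.
\begin{enumerate}[label=(\roman*)]
\item\label{m1} The procedure is well defined, and the atomic part of $\mu$ outside $\Pi$ is
\[
\sum_{a\in S}J(a)\,\delta_a,\qquad\text{where } S=\bigcup_n S_n.
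\]
\item\label{m2} The restriction of $\mu$ to $\Pi$ consists of at most $d$ atoms.
\item\label{m3} Let $\nu\in\Gen$ have the same depth function as $\mu$. Then $\mu$ and $\nu$ have the same atomic part, provided that at least one of the following holds:
\begin{enumerate}[label=(\alph*),ref=(\alph*)]
\item\label{ca} $d\le4$;
\item\label{cb} no two atoms of $\mu$ in $\Pi$ have equal mass;
\item\label{cc} $\mu$ and $\nu$ have the same non-atomic part.
\end{enumerate}
\end{enumerate}
\end{theorem}

By part~\ref{m2}, atoms in $\Pi$ are isolated points of the support. Thus, if the support of $\mu\in\Gen$ has no isolated points, the procedure returns the entire atomic part, in any dimension. By condition~\ref{cc}, two purely atomic measures in general position with the same depth are always equal. The non-atomic part cannot be recovered in the same generality, because the distributions in \cite{Nagy} have densities and so belong to $\Gen$.

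\section{Examples}\label{sec:examples}

Our first example indicates the scope of Theorem~\ref{thm:main}, and the second one its limits.

\begin{example}
Let $\mu=\mu_0+\sum_{i\ge1}w_i\delta_{X_i}$, where $\mu_0\in\Meas$ vanishes on hyperplanes, the weights $w_i\ge0$ are summable, and the $X_i$ are independent random points with densities. Almost surely $\mu\in\Gen$. If $\mu_0$ has full support, the procedure returns all pairs $(X_i,w_i)$ with $w_i>0$, without any knowledge of $\mu_0$. This covers a density mixed with an empirical measure, and also dense sets of atoms with arbitrarily slowly decaying weights.
\end{example}

Some restriction on the non-atomic mass of hyperplanes is needed in Theorem~\ref{thm:main}. In \cite[Example~2]{LNpartial}, an atom at the \emph{median}, that is, at a point of maximal depth, is imitated by a measure carried by the coordinate axes. We show that the restriction on the atoms is needed too, even away from the median. We use a known property of the hemispherical transform \cite{Rubin}.

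\begin{lemma}\label{lem:Rubin}
Let $d\ge2$. For each odd $g\in C^\infty(\Sph^d)$ there is an odd $f\in C^\infty(\Sph^d)$ such that $g(\xi)=\int_{\{\theta\in\Sph^d\colon\ip{\xi}{\theta}\ge0\}}f(\theta)\,\mathrm d\theta$ for all $\xi\in\Sph^d$.
\end{lemma}

\begin{example}\label{ex:sharp}
\emph{For every $d\ge2$ there are two probability measures $\mu$ and $\nu$ on $\R^d$ with the same depth, each consisting of a smooth positive density and finitely many atoms, such that $\mu\in\Gen$, and the atoms of $\nu$ are those of $\mu$ together with one more point, which is not a median.}

It suffices to construct $\mu$ and $\nu$ with equal total mass.

\smallskip\noindent
\textbf{Step 1: The measure $\mu$.} Let $e_1,\dots,e_d$ be the standard basis, and put $\one=\sum_je_j$, $z=-\one/(2d)$ and $b_j=-(d+1)e_j$. Let $a_i$ be a point whose $i$-th coordinate is zero and whose other coordinates are positive. Then for each $i$,
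\begin{equation}\label{eq:zero}
0\in\relint\conv\bigl(\{a_i\}\cup\{b_j\colon j\ne i\}\bigr).
\end{equation}
The points $c_j^0=b_j+\one$ satisfy $\ip{\one}{c_j^0}=-1$, $b_j=c_j^0+\sum_kc_k^0$ and $z=\sum_kc_k^0/(2d)$. Hence any points $c_j$ close enough to $c_j^0$ have these properties:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} all coordinates of $c_j-b_j$ are positive, the $j$-th coordinate of $c_j$ is less than $-1/(2d)$, and $\ip{\one}{c_j}<-1/2$;
\item\label{C2} $c_1,\dots,c_d$ form a basis in which each $b_j$ has positive coordinates, and $z\in\conv\{0,c_1,\dots,c_d\}$.
\end{enumerate}
Starting from the $b_j$, choose $a_1,\dots,a_d,c_1,\dots,c_d$ in this order, each outside all affine hulls of at most $d$ earlier points. For $a_i$ this is possible because the hyperplane $\{y_i=0\}$ contains only $d-1$ earlier points, so it is not one of those hulls. Put
\[
\rho=\sum_{j=1}^d\bigl(d\,\delta_{a_j}+(d^2-1)\,\delta_{b_j}+\delta_{c_j}\bigr),\qquad \mu=\rho+\kappa,
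\]
where $\kappa$ has total mass $1/2$ and density proportional to $(1+\|y-z\|^2)^{-(d+1)/2}$. Then $\mu\in\Gen$. We need the following observation.
\begin{enumerate}[label=($\ast$)]
\item\label{star} If an open or closed halfspace contains $0$ and has $\rho$-mass at most $d^2$, then the atoms in it are exactly $a_1,\dots,a_d$.
\end{enumerate}
Indeed, if it contained $b_i$, then by \eqref{eq:zero} it would also contain $a_i$ or another $b_j$, and its mass would exceed $d^2$. So by \eqref{eq:zero} it contains every $a_i$, and these already have mass $d^2$.

\smallskip\noindent
\textbf{Step 2: Bounds on the depth.} The halfspaces $\{y_j\le-1/(2d)\}$, $j=1,\dots,d$, and $\{\ip{\one}{y}\ge-1/2\}$ cover $\R^d$. Each has $\rho$-mass $d^2$ and has $z$ on its boundary. Thus $D(\cdot;\mu)\le d^2+1/4$.

Let $\Sigma=\conv\{0,b_1,\dots,b_d\}$. Since $z\in\Sigma$ and \ref{C2} holds, a closed halfspace containing $z$ contains either $0$, or some $b_j$ and some $c_k$. In both cases its $\rho$-mass is at least $d^2$. Therefore
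\[
D(z;\mu)=d^2+1/4>\mu(\{\ip{\one}{y}\ge0\})\ge D(0;\mu),
\]
and $0$ is not a median. The complement of $\Sigma$ is covered by the halfspaces $\{y_i>0\}$, of $\rho$-mass $d^2-1$, and $\{\ip{\one}{y}<-(d+1)\}$, of $\rho$-mass zero. So
\begin{equation}\label{eq:outside}
D(x;\mu)\le d^2-1/2\qquad\text{for }x\notin\Sigma.
\end{equation}
Finally, $\mu(\{y_i<0\})>d^2+1/4$ for all $i$. Fix $m_0\in(0,1/4)$ such that all these masses exceed $\tau=d^2+1/4+m_0$.

\smallskip\noindent
\textbf{Step 3: Halfspaces of small mass.} For $\xi=(u,s)\in\Sph^d\subset\R^d\times\R$, write $H(\xi)=\{y\colon\ip{u}{y}+s\ge0\}$ and $G(\xi)=\{y\colon\ip{u}{y}+s>0\}$. The sets
\[
L=\{\xi\colon\mu(G(\xi))\le\tau\},\qquad Q=\{\xi\colon s\ge0,\ \ip{u}{c_j}+s\le0\text{ for all }j\}
\]
are compact, the first one by Fatou's lemma. If $\xi\in Q$, then $u\ne0$ and all $\ip{u}{c_j}\le0$. By \ref{C2}, all $\ip{u}{b_j}$ are then negative, so all coordinates of $u$ are positive. Together with \ref{C1} this gives
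\begin{equation}\label{eq:Q}
a_1,\dots,a_d\in G(\xi)\quad\text{and}\quad b_1,\dots,b_d\in G(-\xi)\qquad\text{for }\xi\in Q.
\end{equation}

We claim that $L\cap(-L)=\emptyset$. Suppose that $\pm\xi\in L$. As $\rho$ takes integer values, both $G(\xi)$ and $G(-\xi)$ have $\rho$-mass at most $d^2$. In particular $u\ne0$. If $s\ne0$, we may assume $s>0$. Then $\xi\in Q$ by \ref{star}, and \eqref{eq:Q} yields $\rho(G(-\xi))\ge d(d^2-1)>d^2$, a contradiction. If $s=0$, we may assume $u_i<0$ for some $i$. Then $b_i\in G(\xi)$, so $G(\xi)$ contains neither $a_i$ nor any other $b_j$. By \eqref{eq:zero} all these points lie on its boundary. Hence $G(\xi)=\{y_i<0\}$, contrary to the choice of $\tau$.

Put
\[
L_1=L\cap Q,\qquad L_0=\{\xi\in L\colon a_i\notin G(\xi)\text{ for some }i\}.
\]
By the claim and \eqref{eq:Q}, the compact sets $L_0$, $L_1$, $-L_0$, $-L_1$ are pairwise disjoint. Take a smooth $\psi\colon\Sph^d\to[0,1]$ equal to $1$ on $L_1\cup(-L_0)$ and to $0$ on $L_0\cup(-L_1)$. The function $\varphi(\xi)=(1+\psi(\xi)-\psi(-\xi))/2$ has the same properties, and $2\varphi-1$ is odd. Since $(0,-1)\in L_0$, we have $\varphi(0,1)=1$.

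\smallskip\noindent
\textbf{Step 4: The measure $\nu$.} Apply Lemma~\ref{lem:Rubin} to $g=2\varphi-1$. The map $\pi(y)=(y,1)/\sqrt{1+\|y\|^2}$ identifies $\R^d$ with the open upper hemisphere. Under it, $f(\theta)\,\mathrm d\theta$ corresponds to the signed measure $\eta$ with density $f(\pi(y))(1+\|y\|^2)^{-(d+1)/2}$. Because $f$ is odd,
\[
2\varphi(\xi)-1=\eta(H(\xi))-\eta(H(-\xi))=2\eta(H(\xi))-\eta(\R^d).
\]
Taking $\xi=(0,1)$ gives $\eta(\R^d)=1$, and so $\eta(H(\xi))=\varphi(\xi)$ for all $\xi$. Choose $m\in(0,m_0)$ so small that $\kappa-m\eta$ has a positive density, and set
\[
\nu=\mu+m(\delta_0-\eta).
\]
This measure has the same total mass as $\mu$, and one additional atom at $0$.

Fix $x\in\R^d$ and a closed halfspace $H=H(\xi)$ containing $x$. Since $0\le\varphi\le1$, we have $|\nu(H)-\mu(H)|\le m$. So if $\mu(H)>D(x;\mu)+m$, then $\nu(H)>D(x;\mu)$. To conclude that $D(x;\nu)=D(x;\mu)$, it remains to show that $\nu(H)=\mu(H)$ whenever $\mu(H)\le D(x;\mu)+m$. For such $H$, Step~2 gives $\xi\in L$ and $\rho(H)\le d^2$.

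If $0\in H$, then $\xi\in L_1$ by \ref{star}, and $\eta(H)=1=\delta_0(H)$. Now let $0\notin H$. If $H$ contained all $a_i$, it would contain no $b_j$ and would miss $\Sigma$. Then \eqref{eq:outside} would give $d^2\le\mu(H)\le d^2-1/2+m$, which is false. Hence $\xi\in L_0$, and $\eta(H)=0=\delta_0(H)$. This completes the construction.
\end{example}

No hyperplane contains more than $d+1$ atoms of $\nu$. Hence part~\ref{m3} of Theorem~\ref{thm:main} fails if just one of the two measures may have $d+1$ atoms in a hyperplane instead of $d$. Also, Theorem~\ref{thm:general} applied to $\nu$ shows that the origin is a vertex of the central regions for a whole interval of levels, although it is not an atom of $\mu$. The necessary conditions for atoms are therefore not sufficient even in $\Gen$.

\section{Conclusion}

For measures in general position, the halfspace depth separates the atoms from the continuous background, although it does not determine that background. Example~\ref{ex:sharp} shows that general position has to be imposed on both measures being compared. One case is left open. For $d\ge5$ we do not know whether two measures in $\Gen$ with the same depth can have different atoms in the plateau. By Theorem~\ref{thm:main}, this would require different non-atomic parts, and each of the measures would need two isolated atoms of exactly equal mass there.

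\appendix

\section{Proofs of the Preliminary Lemmas}

\subsection*{Proof of Lemma~\ref{lem:open}}
As $D\ge\Do$ and $\Do$ is lower semicontinuous, we have $\liminf_{y\to x}D(y)\ge\Do(x)$, and $\{\Do>\beta\}$ is an open subset of $U_\beta$. If $u$ attains the minimum defining $\Do(x)$, then $D(x+su)\le\Do(x)$ for all $s>0$ by \eqref{eq:basic}. This proves the reverse inequality. It also shows that $x\notin V_\beta$ when $\Do(x)\le\beta$. \qed

\subsection*{Proof of Lemma~\ref{lem:extreme}}
The set $M=\{u\in\Sph^{d-1}\colon\mu(G_{x,u})\le\beta\}$ is compact, and it is non-empty because $x\notin V_\beta$. Let
\[
T=\{v\in\R^d\colon\ip{v}{u}<0\text{ for all }u\in M\}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:open}, $V_\beta-x\subseteq T$. In particular $T\ne\emptyset$.

Conversely, let $v\in T$, and suppose that $x_n=x+v/n\notin V_\beta$ for all $n$. Choose unit vectors $u_n$ with $\mu(G_{x_n,u_n})\le\beta$. Along a subsequence $u_n\to u$, and $u\in M$ by lower semicontinuity. So $\ip{v}{u_n}<0$ for some $n$, which means that $x\in G_{x_n,u_n}$. This open set misses $V_\beta$, contradicting $x\in\bd(V_\beta)$. Thus $T$ consists exactly of the positive multiples of the vectors in $V_\beta-x$, and the normal cone of $V_\beta$ at $x$ is the polar cone of $T$.

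Since $T\ne\emptyset$, the compact set $\conv(M)$ does not contain $0$. The convex cone $C$ generated by $M$ is therefore closed and pointed, and it has an extreme ray. The set $T$ is dense in the polar cone of $C$, as one sees by adding small multiples of an element of $T$. By the bipolar theorem, the normal cone equals $C$. A unit vector on an extreme ray of $C$ is a positive combination of elements of $M$, all of which must lie on that ray. Hence it belongs to $M$. \qed

\subsection*{Proof of Lemma~\ref{lem:select}}
Let $x\in\Omega$ and $\beta=\Do(x)$. It is enough to select $u$ with $\mu(G_{x,u})\le\beta$ and $P_{x,u}\cap\Pi=\emptyset$.

If $\beta<\gamma$, then $V_\beta\ne\emptyset$ and $x\in U_\beta\setminus V_\beta$. By convexity, $x\in\bd(V_\beta)$. Any $u\in E_\beta(x)$ will do, by Lemma~\ref{lem:extreme} and because $\Pi\subseteq V_\beta$.

If $\beta=\gamma$, then $x\notin\Pi$ gives points $y_n\to x$ with $\beta_n=\Do(y_n)<\gamma$. The set $V_{\beta_n}$ contains $x$ but not $y_n$, so it has a boundary point $x_n$ on the segment $[x,y_n]$. Choose $u_n\in E_{\beta_n}(x_n)$, and let $u$ be a limit point of $(u_n)$. Lemma~\ref{lem:extreme} and lower semicontinuity give $\mu(G_{x,u})\le\gamma$. From $\Pi\subseteq V_{\beta_n}$ we get $\ip{y-x}{u}\le0$ for all $y\in\Pi$, and the inequality is strict because $\Pi$ is open.

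In both cases, all choices were made from the depth function alone. \qed

\subsection*{Proof of Lemma~\ref{lem:gp}}
Write $G=\{f>0\}$ with $f$ affine. Let $A$ be the set of atoms in $P$, and let $y\in P\cap D_{\mu(G)+t}$. For an affine function $\ell$ with $\ell(y)=0$ and large $n$, the set $\{nf+\ell\ge0\}$ is a closed halfspace with $y$ on its boundary. Its indicator converges pointwise to that of $G\cup(P\cap\{\ell\ge0\})$. By dominated convergence,
\begin{equation}\label{eq:tilt}
\mu(A\cap\{\ell\ge0\})\ge D(y)-\mu(G)\ge t.
\end{equation}
So $y$ cannot be strictly separated from the finite set $A$, and it is a convex combination $y=\sum_{a\in A}\lambda_aa$. Suppose that $\lambda_a>0$. By affine independence there is an affine $\ell$ equal to $1-\lambda_a$ at $a$ and to $-\lambda_a$ on $A\setminus\{a\}$. Then $\ell(y)=0$, and \eqref{eq:tilt} reads $\mu(\{a\})\ge t$. This proves the inclusion.

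For an atom $a$, apply the inclusion with $t=J(a)\ge\mu(\{a\})$ and with $G=G_{a,u}$ of mass $\Do(a)$. It shows that $a$ is a convex combination of atoms in $P$ of mass at least $J(a)$. By affine independence, $a$ is one of them. \qed

\section{Proof of Theorem~\ref{thm:general}}

For part~\ref{g1}, we may assume $\mu(K)>0$. Rado's centerpoint theorem \cite{Rado}, applied to $\mu|_K$, gives a point $p\in\aff(K)$ such that $\mu(K\cap H)\ge\mu(K)/(k+1)$ for every closed halfspace $H$ of $\aff(K)$ containing $p$. We have $p\in K$, since otherwise one such halfspace would miss the relatively open convex set $K$.

Let $u\in\Sph^{d-1}$ be such that $\ip{\cdot}{u}$ is not constant on $K$. Its supremum $s\le\infty$ over $K$ is not attained. Choose $y_n\in K$ with $\ip{y_n}{u}\uparrow s$. Then
\[
\inf_KD\le\lim_{n\to\infty}\mu(H_{y_n,u})=\mu(\{y\colon\ip{y}{u}\ge s\})\le\mu(H_{p,u}\setminus K).
\]
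Consequently $\mu(H_{p,u})\ge\inf_KD+\mu(K)/(k+1)$. These directions $u$ are dense in $\Sph^{d-1}$, so the same bound holds for $D(p)$. This proves the inequality. Equality holds when $\mu$ consists of unit masses at the vertices of a $k$-simplex and $K$ is their affine hull, because the depth is then $1$ on the simplex and $0$ elsewhere.

For part~\ref{g2}, note that $x\in D_\beta$. The set of $u\in\Sph^{d-1}$ with $\mu(H_{x,u})<\beta+\mu(\{x\})$ is non-empty, and it is open by upper semicontinuity. For each such $u$ we have $\mu(G_{x,u})<\beta$, so $G_{x,u}$ misses $D_\beta$ by \eqref{eq:basic}. All these $u$ thus belong to the normal cone of $D_\beta$ at $x$.

For part~\ref{g3}, let $u_1,\dots,u_n\in E$ be the given vectors. By Lemma~\ref{lem:extreme},
\[
\alpha\le\mu(H_{x,u_i})\le\beta+\mu(\{x\})+\mu(P_{x,u_i}\setminus\{x\}),\qquad i=1,\dots,n.
\]
A point other than $x$ lies in at most $d-1$ of the hyperplanes $P_{x,u_i}$. Averaging over $i$ proves the first claim. Under the assumption of the second claim, for $d\ge2$ we can choose arbitrarily many vectors of $E$, each outside the linear spans of any $d-1$ or fewer earlier ones, and let $n\to\infty$. For $d=1$ a single vector suffices. \qed

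\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Part~\ref{m1}}
Assume inductively that $S_n$ is a finite set of atoms outside $\Pi$, and let $R_n$ be the set of the remaining atoms outside $\Pi$. Each $a\in R_n$ lies in $\Omega$, and the atoms in $P_a$ are affinely independent. Hence $R_n\subseteq\Omega_n$.

Let $x\in\Omega_n$. As $D(x)=\mu(G_x)+J(x)$, Lemma~\ref{lem:gp} expresses $x$ as a convex combination of atoms in $P_x$ of mass at least $J(x)$. None of them lies in $\Pi$, and not all of them lie in $S_n$. Using \eqref{eq:basic}, we obtain a point
\begin{equation}\label{eq:dominate}
a\in R_n\cap P_x\quad\text{with}\quad J(a)=\mu(\{a\})\ge J(x)\quad\text{and}\quad\Do(a)\le\Do(x).
\end{equation}
In particular, the procedure stops exactly when $R_n=\emptyset$. If $J(a)=J(x)$ in \eqref{eq:dominate}, then $D(a)\le D(x)$. Only finitely many atoms have mass above any positive threshold. Therefore a non-empty $R_n$ has a member of smallest depth among its heaviest atoms, and by \eqref{eq:dominate} this member is an admissible choice in \ref{R2}. So the extrema in \ref{R2} are attained.

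Now let $x$ be any admissible choice, and put $t=J(x)$ and $\alpha=D(x)$. Since $R_n\subseteq\Omega_n$, all atoms in $R_n$ have mass at most $t$, and those of mass $t$ belong to $D_\alpha$. Define
\[
W=(S_n\cap P_x)\cup\{a\in R_n\cap P_x\colon\mu(\{a\})=t\}.
\]
Then $W\subseteq(S_n\cup D_\alpha)\cap P_x$. On the other hand, $W$ contains all atoms in $P_x$ of mass at least $t$, so Lemma~\ref{lem:gp} gives $D_\alpha\cap P_x\subseteq\conv(W)$. Hence
\[
\conv\bigl((S_n\cup D_\alpha)\cap P_x\bigr)=\conv(W).
\]
The set $W$ is affinely independent, so \ref{R3} yields $S_{n+1}=S_n\cup W$. This is again a finite set of atoms outside $\Pi$. By \eqref{eq:dominate}, it contains one of the heaviest atoms of $R_n$. Every atom outside $\Pi$ is therefore found after finitely many steps, and its mass is given by Lemma~\ref{lem:gp}.

\subsection*{Part~\ref{m2}}
By Lemma~\ref{lem:open}, $V_\gamma=\emptyset$. The convex set $U_\gamma$ thus lies in a hyperplane $P$. The set $\Pi\setminus P$ is a union of at most two open convex sets on which $D=\gamma$, so it has no mass by part~\ref{g1} of Theorem~\ref{thm:general}. The restriction of $\mu$ to $P$ consists of at most $d$ atoms.

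\subsection*{Part~\ref{m3}}
The objects $\Do$, $J$, $\gamma$, $\Pi$ and $U=U_\gamma$ are the same for both measures. Common atoms have equal masses by Lemma~\ref{lem:gp}. Let $\Delta$ be the set of points that are atoms of exactly one of the measures. By parts~\ref{m1} and~\ref{m2}, $\Delta$ is a finite subset of $\Pi$. On $\Delta$ we have $D=\gamma+J$, so $\Delta\subseteq U$.

Suppose that $\Delta\ne\emptyset$. We show that all three conditions fail. Let $t=\max_\Delta J$, and let $X$ and $Y$ be the sets of those points of $\Delta$ with jump $t$ that are atoms of $\mu$ and of $\nu$, respectively. An atom of $\nu$ of mass at least $t$ either is an atom of $\mu$ or lies in $Y$, and the same holds with the roles exchanged. Our conclusions will be symmetric in $\mu$ and $\nu$, so we may assume $X\ne\emptyset$.

\smallskip\noindent
\textbf{Step 1: The non-atomic parts differ.} This is a peeling argument in the spirit of \cite{SR,LNatomic}. If the non-atomic parts agree, then $\mu-\nu$ is concentrated on $\Delta$. Take $x\in X$ and $\varepsilon=\min_\Delta J$. Choose $u$ such that $\mu(H_{x,u})<\gamma+t+\varepsilon$ and $P_{x,u}\cap\Delta=\{x\}$, which is possible because the second condition holds for a dense set of directions. Then $\mu(G_{x,u})<\gamma+\varepsilon$, so $G_{x,u}\cap\Delta=\emptyset$ by \eqref{eq:basic}. We obtain the contradiction
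\[
\nu(H_{x,u})=\mu(H_{x,u})-t<\gamma+\varepsilon\le D(x).
\]
Thus condition~\ref{cc} fails.

\smallskip\noindent
\textbf{Step 2: The faces and the dimension of $U$.} Take $p\in\relint(U)$. There are open halfspaces $G_\mu$ and $G_\nu$ whose boundaries $P_\mu$ and $P_\nu$ contain $p$, such that $\mu(G_\mu)=\nu(G_\nu)=\Do(p)\le\gamma$. Both halfspaces miss $U$, and therefore $U\subseteq P_\mu\cap P_\nu$. By Lemma~\ref{lem:gp}, $U$ lies in the simplex spanned by the atoms of $\mu$ in $P_\mu$. Any subset of $X$ spans a face of this simplex, and that face is contained in $U$. The same applies to $\nu$ and $Y$. Hence
\begin{equation}\label{eq:face}
\text{the convex hull of any subset of $X$, or of $Y$, is a face of $U$.}
\end{equation}

Suppose that $P_\mu=P_\nu$. Let $W_\mu$ and $W_\nu$ be the sets of atoms of $\mu$ and $\nu$ of mass at least $t$ in this hyperplane. We have $W_\mu\setminus X\subseteq W_\nu$, and $X\subseteq\conv(W_\nu)$ by Lemma~\ref{lem:gp}. So $\conv(W_\mu)\subseteq\conv(W_\nu)$, and the reverse inclusion follows in the same way. Equal simplices have the same vertices, so $W_\mu=W_\nu$, which contradicts $X\ne\emptyset$. Thus $P_\mu\ne P_\nu$, and
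\begin{equation}\label{eq:dim}
\dim U\le d-2.
\end{equation}

\smallskip\noindent
\textbf{Step 3: Simplices of atoms of $\nu$.} Let $x_1,x_2\in X$, possibly equal, and put $z=(x_1+x_2)/2$. As $z\in\Pi$, we have $\Do(z)=\gamma$. Consider any $u$ with $\nu(G_{z,u})=\gamma$. The halfspace $G_{z,u}$ misses $U$, so $x_1,x_2\in P_{z,u}$. By Lemma~\ref{lem:gp}, both points lie in the simplex spanned by the atoms of $\nu$ in $P_{z,u}$ of mass at least $t$. Let $W(u)$ be the vertex set of the face of this simplex that contains $z$ in its relative interior. Then
\begin{equation}\label{eq:W}
x_1,x_2\in\conv(W(u))\qquad\text{and}\qquad W(u)\cap Y\ne\emptyset.
\end{equation}
The first assertion is the defining property of a face. If the second one failed, $W(u)$ would consist of atoms of $\mu$ in $P_{z,u}$ other than $x_1$, with $x_1$ in their convex hull. This is impossible for $\mu\in\Gen$. In particular, $Y\ne\emptyset$.

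\smallskip\noindent
\textbf{Step 4: Avoiding a given point of $Y$.} Fix $y\in Y$. By \eqref{eq:face}, $y$ is an extreme point of $U$, so $y\notin[x_1,x_2]$. As $[x_1,x_2]$ is a face of $U$, the points $z_n=z+(z-y)/n$ do not belong to $U$. Choose $H_n=H_{z_n,u_n}$ with $\nu(H_n)\le\gamma+1/n$, and pass to a subsequence with $u_n\to u$. Every point of $G=G_{z,u}$ lies in $H_n$ for large $n$, so
\[
\gamma\ge\liminf_{n\to\infty}\nu(H_n\cap G)\ge\nu(G)\ge\Do(z)=\gamma.
\]
Step~3 therefore applies to $u$. Suppose that $y\in\aff(W(u))$. Then $z_n\in\conv(W(u))$ for large $n$, so $H_n$ contains a point of $W(u)$. That point lies outside $G$ and has $\nu$-mass at least $t$. This gives $\liminf_n\nu(H_n)\ge\gamma+t$, a contradiction. So $y\notin\aff(W(u))$, and by \eqref{eq:W} there is $y'\in Y$ with
\begin{equation}\label{eq:last}
y\notin\aff\{x_1,x_2,y'\}.
\end{equation}

In particular, $Y$ has at least two points. Exchanging $\mu$ and $\nu$ shows the same for $X$. Each measure thus has two atoms of mass $t$ in $\Pi$, and condition~\ref{cb} fails.

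Finally, apply \eqref{eq:last} with $x_1\ne x_2$. By \eqref{eq:face}, the points $x_1,x_2,y'$ are distinct extreme points of $U$, so they span a plane. The point $y\in U$ lies outside that plane, and so $\dim U\ge3$. By \eqref{eq:dim} we get $d\ge5$, and condition~\ref{ca} fails too. \qed

\end{document}
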